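# CRITICAL POINT THEORY FOR THE APPROXIMATE SUBDIFFERENTIAL IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For a locally Lipschitz function on any Banach space, we show that compact families of dimension $k$ can be pushed down wherever the convex combinations of $k+1$ approximate subgradients stay away from zero. At a given point, this condition characterizes descent along a finite dimensional subspace that is uniform over minima of nearby translates of the function. Under a Palais–Smale condition, a mountain pass level therefore contains a point at which zero lies between two approximate subgradients. A $k$-dimensional minimax needs $k+1$ subgradients, and this number is optimal. Under a qualification condition we derive a $k$-parameter metric regularity theorem and a multiplier rule for minimax points of systems $x\in C$, $g(x)\in D$, with $C$ convex, $D$ compactly epi-Lipschitz and $g$ strongly compactly Lipschitzian. In $\mathbb R^n$, Clarke's inverse function theorem remains true with segments of subgradients in place of convex hulls.

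*AMS subject classification:* 49J52, 58E05, 49J53, 54C65.

*Key words and phrases:* approximate subdifferential, mountain pass theorem, covering dimension, metric regularity, compactly epi-Lipschitzian sets.

**0. Introduction.** Jourani and Thibault [18] proved that Ioffe's geometric approximate subdifferential $\partial_G$ satisfies

$$\partial_G(f+h\circ g)(x)\subset\partial_Gf(x)+\bigcup_{y^*\in\partial_Gh(g(x))}\partial_G(y^*\circ g)(x)$$

on arbitrary Banach spaces, provided $f$ and $h$ are lower semicontinuous, $h$ is compactly epi-Lipschitz, $g$ is strongly compactly Lipschitzian and a qualification condition holds. Under stronger hypotheses they obtained a parallel rule for the Clarke subdifferential $\partial_c$.

For a locally Lipschitz function, $\partial_cf(x)$ is the weak-star closed convex hull of $\partial_Gf(x)$, so the first calculus gives sharper information about minima. It gives none about saddle points. The function $-|x|$ has a mountain pass at $0$, yet all its approximate subgradients have norm one. The subdifferential form of critical point theory has accordingly been built on $\partial_c$ since Chang [5].

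Our aim is to find out how much convexification is really needed. For locally Lipschitz $f$ and an integer $k\ge0$, put

$$(0)\qquad \partial_kf(x):=\Big\{\sum_{i=0}^k\lambda_ix_i^*:\ x_i^*\in\partial_Gf(x),\ \lambda_i\ge0,\ \sum_{i=0}^k\lambda_i=1\Big\}.$$

These sets increase from $\partial_0f(x)=\partial_Gf(x)$, and their union is weak-star dense in $\partial_cf(x)$. We prove that $\partial_k$ governs problems with $k$ parameters, whatever the dimension of the underlying Banach space.

- Compact families of dimension at most $k$ can be pushed down at any rate smaller than the distance from $0$ to the sets $\partial_kf(x)$ in the region they cross (Theorem 1.5).
- A finite minimax value over such families, if it exceeds the boundary values, carries a Palais–Smale sequence for $\partial_k$ (Theorem 2.1). This is false for $\partial_{k-1}$.
- One has $0\notin\partial_kf(x_0)$ if and only if the descent can be performed near $x_0$ along a fixed finite dimensional subspace, uniformly for all finite minima of nearby translates of $f$ (Theorem 2.5).

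Combined with the calculus of [18], this applies to systems $x\in C$, $g(x)\in D$, with $C$ convex, $D$ compactly epi-Lipschitz and $g$ strongly compactly Lipschitzian. A qualification condition involving $k+1$ normals yields continuous $k$-parameter families of solutions (Theorem 3.4) and multipliers at minimax levels (Theorem 3.5). The case $k=1$ gives an inverse function theorem in $\mathbb R^n$ whose hypothesis is strictly weaker than Clarke's [6] (Corollary 3.6). In contrast with [18], our objective functions are always locally Lipschitz, and $C$ is convex.

The paper has three sections. Section 1 establishes the descent theorem. Section 2 contains the minimax theorems and the converse. Section 3 treats constraints.

Several earlier works are related. Lewis and Pang [20] locate Clarke critical points in $\mathbb R^n$ from the opposite normals at closest points of two components of a sublevel set. This is the closest antecedent of the case $k=1$ known to us. For minima of finitely many smooth functions, the number of active functions enters the Morse index of a nondegenerate critical point [1, 13]. The metric critical point theory [4, 8, 15] covers more general functions than ours, but does not bound the number of subgradients involved. Vichery [24] defines a nonconvex homological subdifferential in finite dimensions by sheaf theory. As to method, the use of Ekeland's principle on a space of mappings comes from [2, 22], and Lemma 1.3 is a barycentric argument of the kind used in Michael's selection theory [21].

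**1. Descent of $k$-dimensional families.** Throughout, $X$ and $Y$ are real Banach spaces, $\mathbb B_X$ is the closed unit ball, $d_S=d(\cdot,S)$, and $\mathcal F(X)$ is the collection of finite dimensional subspaces of $X$. If $E$ is a closed subspace, $\|x^*\|_E$ is the norm of the restriction $x^*|_E$.

The letter $K$ denotes a nonempty compact metric space with $\dim K\le k$. This means that every finite open cover has a finite open refinement in which each point lies in at most $k+1$ sets. Compact subsets of $\mathbb R^k$ and closed subsets of $K$ have this property. The space $C(K,X)$ carries the supremum norm.

Unless stated otherwise, $f:X\to\mathbb R$ is locally Lipschitz. It is then Lipschitz on a neighbourhood of each compact set, so that

$$\Phi(\gamma):=\max_{p\in K}f(\gamma(p))$$

is continuous on $C(K,X)$.

For $L\in\mathcal F(X)$, let $\partial_L^-f(x)$ be the set of $\xi\in L^*$ such that $f(x+v)\ge f(x)+\langle\xi,v\rangle-o(\|v\|)$ for $v\in L$. According to Ioffe [14], $x^*\in\partial_Gf(x)$ if and only if

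(1.1) for all $L\in\mathcal F(X)$ and $\varepsilon>0$ there are $u\in x+\varepsilon\mathbb B_X$ and $\xi\in\partial_L^-f(u)$ with $\|\xi-x^*|_L\|\le\varepsilon$.

We use the following facts from [14]. If $f$ is $\ell$-Lipschitz near $x$, then $\partial_Gf(x)$ is a nonempty weak-star compact subset of $\ell\mathbb B_{X^*}$. It is the usual subdifferential when $f$ is convex. One has $\partial_G(f_1+f_2)\subset\partial_Gf_1+\partial_Gf_2$ for locally Lipschitz functions. Finally, $\partial_Gf$ has a closed graph: weak-star limits of nets $x_\alpha^*\in\partial_Gf(x_\alpha)$ with $x_\alpha\to x$ belong to $\partial_Gf(x)$. The same then holds for $\partial_kf$.

For strongly compactly Lipschitzian mappings we refer to [16, 23]. If $g:X\to Y$ has this property at $x$, it is Lipschitz near $x$, and for each $v\in X$ there is a compact set $R(v)\subset Y$ with

$$(1.2)\qquad d\big(t^{-1}[g(u+tv)-g(u)],R(v)\big)\to0\quad\text{as }u\to x,\ t\downarrow0.$$

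Continuous affine mappings and locally Lipschitz mappings into finite dimensional spaces belong to this class.

THEOREM 1.1 ([16]; see [18, Theorem 1.1]). *If $g:X\to Y$ is strongly compactly Lipschitzian at $x$ and $h:Y\to\mathbb R$ is Lipschitz near $g(x)$, then*

$$\partial_G(h\circ g)(x)\subset\bigcup_{y^*\in\partial_Gh(g(x))}\partial_G(y^*\circ g)(x).$$

Taking an affine inner mapping, and then a minimum or a maximum as outer function, we obtain for locally Lipschitz functions

$$(1.3)\qquad \partial_L^-f(x)\subset\{x^*|_L:x^*\in\partial_Gf(x)\},$$

$$(1.4)\qquad \partial_G\min(f_1,\dots,f_n)(x)\subset\bigcup_j\partial_Gf_j(x),$$

$$(1.5)\qquad \partial_k\max(f_1,f_2)(x)\subset\bigcup_{\beta}\big[\beta\,\partial_kf_1(x)+(1-\beta)\,\partial_kf_2(x)\big].$$

In (1.5), $\beta\in[0,1]$, with $\beta=1$ if $f_1(x)>f_2(x)$ and $\beta=0$ if $f_1(x)<f_2(x)$. The case of general $k$ follows from the case $k=0$ by regrouping terms.

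We also use Ekeland's principle [9]. If $\Psi$ is lower semicontinuous and bounded below on a complete metric space, then for each point $\gamma$ and each $\sigma>0$ there is a point $\eta$ which minimizes $\Psi+\sigma d(\cdot,\eta)$ and satisfies $\Psi(\eta)+\sigma d(\eta,\gamma)\le\Psi(\gamma)$.

Our first lemma confines the descent directions to a finite dimensional subspace.

LEMMA 1.2. *Let $Q\subset X$ be nonempty and compact, $E$ a closed subspace and $\sigma\ge0$. Suppose that $\|x^*\|_E>\sigma$ for all $x\in Q$ and $x^*\in\partial_kf(x)$. Then there are $L\in\mathcal F(E)$, $\delta>0$ and $\tau>\sigma$ with the following property. If $x\in Q$, $\|x_i-x\|\le\delta$ and $x_i^*\in\partial_Gf(x_i)$ for $i=0,\dots,k$, then every convex combination $x^*$ of the $x_i^*$ satisfies $\|x^*\|_L>\tau$, and there is $v\in\mathbb B_L$ with*

$$\langle x_i^*,v\rangle\le-\tau\qquad(i=0,\dots,k).$$

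PROOF. Direct the pairs $(L,\delta)$ by increasing $L$ and decreasing $\delta$. Suppose that the first assertion fails for every pair, with $\tau=\sigma+\delta$. We obtain nets $x$, $x_i$, $x_i^*$, $\lambda_i$ with $\|\sum\lambda_ix_i^*\|_L\le\sigma+\delta$, and the $x_i^*$ are eventually bounded.

Along a subnet, $x\to\bar x\in Q$, the weights converge, and each $x_i^*$ converges weak-star to an element of $\partial_Gf(\bar x)$. Every vector of $E$ lies eventually in $L$. The limit is therefore an element $x^*\in\partial_kf(\bar x)$ with $\|x^*\|_E\le\sigma$, a contradiction.

The vector $v$ is obtained by separating the convex hull of the $x_i^*|_L$ from $\tau\mathbb B_{L^*}$. ∎

The second lemma glues such directions together.

LEMMA 1.3. *Let $(U_j)_{j\in I}$ be a finite open cover of $K$. Suppose that a vector $v_J\in X$ is given for each nonempty $J\subset I$ with $\bigcap_{j\in J}U_j\ne\emptyset$. Then there is $w\in C(K,X)$ such that for each $p\in K$ some index $j$ satisfies*

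$$p\in U_j\quad\text{and}\quad w(p)\in\operatorname{co}\{v_J:j\in J\}.$$

PROOF. Take a partition of unity $(\varphi_j)$ with $\{\varphi_j>0\}\subset U_j$. For nonempty $J\subset I$ put

$$\mu_J=\Big(\min_{j\in J}\varphi_j-\max_{j\notin J}\varphi_j\Big)_+,$$

a maximum over the empty set being $0$ here. Let $J(p)$ be the set of indices at which $\varphi_j(p)$ is largest. Then $\mu_{J(p)}(p)>0$. Moreover, $\mu_J(p)>0$ implies $J\supset J(p)$ and $p\in\bigcap_{j\in J}U_j$. Hence $w=\sum_J\mu_Jv_J/\sum_J\mu_J$ is well defined and continuous, and any $j\in J(p)$ has the required property. ∎

We can now prove the result on which the rest of the paper depends.

THEOREM 1.4. *Let $K_0\subset K$ be closed, $E$ a closed subspace of $X$, $\gamma\in C(K,X)$ and $\sigma>0$. Assume that $M:=\{p:f(\gamma(p))=\Phi(\gamma)\}$ does not meet $K_0$, and that*

$$\Phi(\gamma+w)+\sigma\|w\|\ge\Phi(\gamma)$$

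*for all sufficiently small $w\in C(K,E)$ vanishing on $K_0$. Then there are $p\in M$ and $x^*\in\partial_kf(\gamma(p))$ with $\|x^*\|_E\le\sigma$.*

PROOF. Suppose not, and let $L,\delta,\tau$ be given by Lemma 1.2 for $Q=\gamma(M)$. After decreasing $\delta$, the function $f$ is $\ell$-Lipschitz on the open $2\delta$-neighbourhood of $\gamma(K)$. Modifying $f$ outside this neighbourhood, we may assume that it is $\ell$-Lipschitz on $X$.

Put $m=\Phi(\gamma)$. Choose $\theta>0$ so small that

$$K_1:=\{p:f(\gamma(p))\ge m-\theta\}$$

misses $K_0$ and $d(\gamma(p),Q)\le\delta/4$ on $K_1$. Fix $T\in\,]0,\delta/4]$ such that $(\ell+\tau)T\le\theta$ and the hypothesis applies whenever $\|w\|\le T$.

*Step 1: regularization along $L$.* Give $L$ a scalar product $(\cdot|\cdot)$ whose norm satisfies $\|v\|\le|v|\le b\|v\|$. For $\varepsilon>0$ with $2\varepsilon\ell\le\delta/4$, consider the partial Moreau envelope

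$$f_\varepsilon(x)=\min_{u\in L}\Big[f(x+u)+\frac{|u|^2}{2\varepsilon}\Big].$$

It is $\ell$-Lipschitz, and $f-\varepsilon\ell^2/2\le f_\varepsilon\le f$. A minimizer $u$ satisfies $\|u\|\le2\varepsilon\ell$ and $-\varepsilon^{-1}(u|\cdot)\in\partial_L^-f(x+u)$. By (1.3), this functional is the restriction of some $x^*\in\partial_Gf(x+u)$. Using $u-v$ as a competitor at the point $x+v$, we get

$$(1.6)\qquad f_\varepsilon(x+v)\le f_\varepsilon(x)+\langle x^*,v\rangle+\frac{b^2}{2\varepsilon}\|v\|^2\qquad(v\in L).$$

*Step 2: one small move.* Let $\eta\in C(K_1,X)$ satisfy $\|\eta-\gamma\|\le T$ on $K_1$, and let $t>0$ with $t^2\le\delta/4$. Cover $K_1$ by finitely many nonempty open sets $U_j$ such that $\operatorname{diam}\eta(U_j)\le t^2$ and no point lies in more than $k+1$ of them. Choose $x_j\in\eta(U_j)$, and let $u_j$ and $x_j^*\in\partial_Gf(x_j+u_j)$ be associated with $x_j$ as in Step 1.

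Suppose that $p\in\bigcap_{j\in J}U_j$. Then $J$ has at most $k+1$ elements. The points $x_j+u_j$, $j\in J$, lie within $\delta$ of a point of $Q$ nearest to $\gamma(p)$. Lemma 1.2 thus gives $v_J\in\mathbb B_L$ with $\langle x_j^*,v_J\rangle\le-\tau$ for all $j\in J$.

Let $w:K_1\to\mathbb B_L$ be given by Lemma 1.3. For each $p\in K_1$ there is $j$ with $p\in U_j$ and $\langle x_j^*,w(p)\rangle\le-\tau$. Since $\|\eta(p)-x_j\|\le t^2$, inequality (1.6) at $x_j$ yields

$$f_\varepsilon(\eta(p)+tw(p))\le f_\varepsilon(\eta(p))-\tau t+At^2,\qquad A:=\frac{b^2}{2\varepsilon}+2\ell.$$

*Step 3: iteration.* Starting from $\gamma|_{K_1}$, perform Step 2 $N$ times with $t=T/N$, for $N$ large. We obtain a continuous $w:K_1\to T\mathbb B_L$ such that

$$f(\gamma(p)+w(p))\le m-\tau T+\frac{\varepsilon\ell^2}{2}+\frac{AT^2}{N}\qquad(p\in K_1).$$

If $\varepsilon$ is chosen small and then $N$ large, the right side is less than $m-\sigma T$.

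Set $w=0$ on $K_0$. By Tietze's theorem and radial retraction, extend $w$ to a continuous mapping of $K$ into $T\mathbb B_L$. For $p\notin K_1$ we have

$$f(\gamma(p)+w(p))<m-\theta+\ell T\le m-\tau T.$$

Therefore $\Phi(\gamma+w)+\sigma\|w\|<m$, contrary to the hypothesis. ∎

THEOREM 1.5. *Let $E$ be a closed subspace of $X$, $\gamma\in C(K,X)$, $a<\Phi(\gamma)$ and $\sigma>0$. Put $r=(\Phi(\gamma)-a)/\sigma$ and $K_+=\{p:f(\gamma(p))>a\}$. Suppose that*

$$x\in\gamma(K_+)+r\mathbb B_E,\quad f(x)>a,\quad x^*\in\partial_kf(x)\ \Longrightarrow\ \|x^*\|_E>\sigma.$$

*Then there is $w\in C(K,E)$, vanishing outside $K_+$, with $\|w\|\le r$ and $\Phi(\gamma+w)\le a$.*

PROOF. Let $K_0=K\setminus K_+$, and apply Ekeland's principle to $\Psi=\max(\Phi,a)$ on the complete space

$$\Gamma=\{\gamma+w:w\in C(K,E),\ w|_{K_0}=0\}.$$

We obtain $\eta\in\Gamma$ which minimizes $\Psi+\sigma\|\cdot-\eta\|$ and satisfies $\|\eta-\gamma\|\le r$.

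If $\Phi(\eta)>a$, then $\Psi=\Phi$ near $\eta$, and $f\circ\eta$ attains its maximum only in $K_+$. Theorem 1.4, applied to $\eta$, then contradicts the hypothesis. ∎

**2. Minimax theorems and the converse.** Let $K_0\subset K$ be closed and $\gamma_0\in C(K_0,X)$. We put $\max f\circ\gamma_0=-\infty$ if $K_0$ is empty.

THEOREM 2.1. *Let $\Gamma$ be the set of continuous extensions of $\gamma_0$ to $K$, where $\dim K\le k$. Suppose that $c:=\inf_\Gamma\Phi$ is finite and $c>\max f\circ\gamma_0$. Then there is a sequence $(x_n)$ with*

$$(2.1)\qquad f(x_n)\to c,\qquad d(0,\partial_kf(x_n))\to0.$$

*If every such sequence has a convergent subsequence, there is $\bar x$ with $f(\bar x)=c$ and $0\in\partial_kf(\bar x)$.*

PROOF. Ekeland's principle gives $\gamma_n\in\Gamma$ which minimizes $\Phi+n^{-1}\|\cdot-\gamma_n\|$ on $\Gamma$ and satisfies $\Phi(\gamma_n)\le c+1/n$. Theorem 1.4 with $E=X$ provides $x_n$ with $f(x_n)=\Phi(\gamma_n)$ and $d(0,\partial_kf(x_n))\le1/n$. The last assertion follows because $\partial_kf$ has a closed graph. ∎

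Since $\partial_kf\subset\partial_cf$, the compactness assumption is weaker than Chang's Palais–Smale condition [5], while the conclusion is stronger. Taking $K=[0,1]$ we obtain the following.

COROLLARY 2.2. *Let $c$ be the infimum of $\max f\circ\gamma$ over all paths $\gamma$ joining two points $e_0,e_1\in X$, and suppose that $c>\max(f(e_0),f(e_1))$. Assume that every sequence satisfying (2.1) with $k=1$ has a convergent subsequence. Then there are $\bar x$ with $f(\bar x)=c$ and $x_0^*,x_1^*\in\partial_Gf(\bar x)$ such that $0\in[x_0^*,x_1^*]$.* ∎

EXAMPLE 2.3. Let $k\ge1$, let $\xi_0,\dots,\xi_k$ be affinely independent linear forms on $\mathbb R^k$ with sum zero, and let $f=\min_i\xi_i$. Then $f\le0=f(0)$. Let $K$ be the simplex $\{f\ge-1\}$, and $\gamma_0$ the inclusion of its boundary $K_0$. Every extension of $\gamma_0$ takes the value $0$, by Brouwer's theorem, so $c=0>-1$.

By (1.4), $\partial_Gf(x)\subset\{\xi_0,\dots,\xi_k\}$ for all $x$. The sets $\partial_{k-1}f(x)$ thus remain at a fixed positive distance from $0$. Hence $k+1$ is the least possible number of subgradients in Theorem 2.1. ∎

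The next result says that the topology of sublevel sets in low dimensions can change only where a small number of subgradients nearly cancel.

THEOREM 2.4. *Let $a<b$ and $\sigma>0$. Suppose that $d(0,\partial_kf(x))>\sigma$ whenever $a<f(x)<b$. Then every continuous $\gamma:K\to\{f<b\}$ is homotopic within $\{f<b\}$, relative to $K_0=\{p:f(\gamma(p))\le a\}$, to a mapping into $\{f\le a\}$. In particular the pair $(\{f<b\},\{f\le a\})$ is $k$-connected.*

PROOF. Let $\Gamma$ be the set of mappings in $C(K,X)$ that agree with $\gamma$ on $K_0$. Let $\Omega$ be the path component of $\gamma$ in the open subset $\{\Phi<b\}$ of $\Gamma$. It is open, and it is relatively closed in $\{\Phi<b\}$. Hence $\Gamma'=\Omega\cap\{\Phi\le\Phi(\gamma)\}$ is complete.

Choose $\eta\in\Gamma'$ minimizing $\max(\Phi,a)+\sigma\|\cdot-\eta\|$ on $\Gamma'$. Any $\zeta\in\Gamma$ near $\eta$ either belongs to $\Gamma'$ or satisfies $\Phi(\zeta)>\Phi(\eta)$. So if $\Phi(\eta)>a$, Theorem 1.4 applies to $\eta$ and contradicts the hypothesis. ∎

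We turn to the converse. Given $\delta>0$, denote by $\mathcal M_\delta(f)$ the class of functions

$$F(x)=\min_{1\le j\le n}\,[f(x+a_j)+c_j],\qquad n\ge1,\quad a_j\in\delta\mathbb B_X,\quad c_j\in\mathbb R.$$

It contains $f$ itself.

THEOREM 2.5. *For $x_0\in X$ the following are equivalent.*

(a) *$0\notin\partial_kf(x_0)$.*

(b) *There are $L\in\mathcal F(X)$, $\delta>0$ and $\sigma>0$ with the following property. For every $F\in\mathcal M_\delta(f)$, every $K$ with $\dim K\le k$, every continuous $\gamma:K\to x_0+\delta\mathbb B_X$ and every $t\in\,]0,\delta]$, there is a continuous $w:K\to t\mathbb B_L$ with*

$$\max F\circ(\gamma+w)\le\max F\circ\gamma-\sigma t.$$

PROOF. Assume (a). Lemma 1.2, with $Q=\{x_0\}$, $E=X$ and $\sigma=0$, gives a subspace $L$, a radius which we call $3\delta$, and $\tau>0$. Let $F\in\mathcal M_\delta(f)$. By (1.4), $\|x^*\|_L>\tau$ for all $x\in x_0+2\delta\mathbb B_X$ and $x^*\in\partial_kF(x)$. Theorem 1.5, with $E=L$ and $a=\max F\circ\gamma-\tau t$, gives (b) with $\sigma=\tau$.

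Now assume (b), with $x_0=0$. Suppose that a convex combination of $x_0^*,\dots,x_k^*\in\partial_Gf(0)$ vanishes. Then $\psi:=\min_ix_i^*\le0$, and

$$N:=\{v\in L:\langle x_i^*,v\rangle=0\text{ for all }i\}$$

has codimension at most $k$ in $L$. Decreasing $\delta$, we may assume that $f$ is $\ell$-Lipschitz on $3\delta\mathbb B_X$. Fix a Euclidean norm on $L$ with $\|v\|\le|v|\le b\|v\|$, where $b\ge1$.

Let $0<\varepsilon<\min(1,\delta/2)$. By (1.1) there are $u_i\in\varepsilon\mathbb B_X$ and $r\in\,]0,\delta/4]$ such that

$$f(u_i+v)-f(u_i)\ge\langle x_i^*,v\rangle-2\varepsilon\|v\|\qquad(v\in4r\mathbb B_L).$$

Let $A\subset2r\mathbb B_L$ be a finite $\varepsilon r$-net of $2r\mathbb B_L$, and put

$$F(x)=\min_{0\le i\le k,\ a\in A}\big[f(x+u_i+a)-f(u_i)-\langle x_i^*,a\rangle\big].$$

Then $F\in\mathcal M_\delta(f)$, and

$$(2.2)\qquad \psi(v)-8\varepsilon r\le F(v)\le\psi(v)+2\ell\varepsilon r\qquad(v\in2r\mathbb B_L).$$

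The first inequality follows from the choice of $r$. The second follows by taking $a\in A$ with $\|v+a\|\le\varepsilon r$.

Let $P$ be the orthogonal projection of $L$ onto $N^\perp$. Apply (b) with $K=\{p\in N^\perp:|p|\le r\}$, $\gamma(p)=p$ and $t=r/b$. The mapping $-P\circ w$ sends $K$ into itself, so it has a fixed point $p$. The vector $v=p+w(p)$ lies in $N\cap2r\mathbb B_L$, and hence $\psi(v)=0$. By (2.2) and (b),

$$-8\varepsilon r\le F(v)\le2\ell\varepsilon r-\sigma r/b.$$

Thus $\sigma\le b(8+2\ell)\varepsilon$, which is false for small $\varepsilon$. ∎

**3. Constraint systems.** In this section $C\subset X$ is closed and convex, with normal cone $N(C;x)$, the set $D\subset Y$ is closed, and $g:X\to Y$ is strongly compactly Lipschitzian at every point. We put $S=C\cap g^{-1}(D)$.

Following Borwein and Strojwas [3], $D$ is compactly epi-Lipschitz at $\bar y\in D$ if there are $r>0$ and a compact set $H\subset Y$ such that

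$$(\bar y+r\mathbb B_Y)\cap D+tr\mathbb B_Y\subset D-tH\qquad(0<t\le r).$$

The normals that matter here come in groups of $k+1$, each group issuing from a single point outside $D$. For $\bar y\in D$ put

$$T_k(D;\bar y)=\bigcap_{\varepsilon>0}\operatorname{cl}_{w^*}\bigcup_{y\in(\bar y+\varepsilon\mathbb B_Y)\setminus D}\big(\partial_Gd_D(y)\big)^{k+1}.$$

This set is weak-star compact, and $T_k(D;\cdot)$ has a closed graph. Let $N_k(D;\bar y)$ consist of $0$ and of all tuples $(s_0z_0^*,\dots,s_kz_k^*)$ with $s_i\ge0$ and $(z_i^*)\in T_k(D;\bar y)$. Each component of such a tuple belongs to $\mathbb R_+\partial_Gd_D(\bar y)$, and so is a $G$-normal to $D$.

For $x\in S$ define the cone

$$Q_k(x)=N(C;x)+\bigcup_{(y_i^*)\in N_k(D;g(x))}\ \sum_{i=0}^k\partial_G(y_i^*\circ g)(x).$$

Our qualification condition at $x$ is

$$(R_k)\qquad (y_i^*)\in N_k(D;g(x)),\quad 0\in\sum_{i=0}^k\partial_G(y_i^*\circ g)(x)+N(C;x)\ \Longrightarrow\ y_0^*=\dots=y_k^*=0.$$

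Condition $(R_0)$ follows from condition $(R')$ of [18, Theorem 1.10].

REMARK. Suppose that $D$ is convex and the norm of $Y^*$ is strictly convex. For $y\notin D$ the set $\partial d_D(y)$ is a convex subset of the unit sphere, hence a singleton. The tuples in $T_k$ then have equal components. Consequently $(R_k)$ follows from

$$(3.1)\qquad y^*\in N(D;g(x)),\quad0\in\partial_k(y^*\circ g)(x)+N(C;x)\ \Longrightarrow\ y^*=0,$$

and each element of $Q_k(x)$ lies in $\partial_k(y^*\circ g)(x)+N(C;x)$ for a single multiplier $y^*\in N(D;g(x))$. ∎

The compactness hypotheses enter through two lemmas. The first is a counterpart of [18, Lemma 1.6].

LEMMA 3.1. *If $D$ is compactly epi-Lipschitz at $\bar y$, every component of every tuple in $T_k(D;\bar y)$ is nonzero.*

PROOF. Let $r,H$ be as above, let $H_0$ be a finite $r/2$-net of $H$, and let $L$ be the span of $H_0$. Take $y\notin D$ with $\|y-\bar y\|<r/3$.

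For small $t>0$ choose $u\in D$ with $\|y-u\|\le d_D(y)+t^2$. Then $u\in\bar y+r\mathbb B_Y$. With $e=(y-u)/\|y-u\|$, there is $h\in H$ such that $u+tre+th\in D$. Hence $d_D(y+th)\le\|y-u\|-tr$, and therefore

$$\min_{h\in H_0}d_D(y+th)\le d_D(y)-tr/2+t^2.$$

It follows that every $\xi\in\partial_L^-d_D(y)$ satisfies $\min_{h\in H_0}\langle\xi,h\rangle\le-r/2$. By (1.1) this inequality passes to the elements of $\partial_Gd_D(y)$, and then to their weak-star limits. ∎

The second lemma is essentially [11, Lemma 2.5].

LEMMA 3.2. *Let $x_\alpha\to x$, let $(y_\alpha^*)$ be a bounded net converging weak-star to $y^*$, and let $a_\alpha^*\in\partial_G(y_\alpha^*\circ g)(x_\alpha)$ converge weak-star to $a^*$. Then $a^*\in\partial_G(y^*\circ g)(x)$.*

PROOF. Put $z_\alpha^*=y_\alpha^*-y^*$. By the sum rule there are $b_\alpha^*\in\partial_G(z_\alpha^*\circ g)(x_\alpha)$ such that $a_\alpha^*-b_\alpha^*\in\partial_G(y^*\circ g)(x_\alpha)$.

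Fix $v\in X$. The number $\langle b_\alpha^*,v\rangle$ is at most the Clarke directional derivative [7] of $z_\alpha^*\circ g$ at $x_\alpha$ in the direction $v$. Since $z_\alpha^*\to0$ uniformly on $R(v)$, relation (1.2) gives $\limsup\langle b_\alpha^*,v\rangle\le0$. Thus $b_\alpha^*\to0$ weak-star, and it remains to use the closed graph of $\partial_G(y^*\circ g)$. ∎

Consider now the residual

$$\rho(x,y)=\max\{d_D(g(x)-y),\,d_C(x)\}.$$

LEMMA 3.3. *Let $\bar x\in S$ and $(x_\alpha,y_\alpha)\to(\bar x,0)$, with $\rho(x_\alpha,y_\alpha)>0$. Let $x_\alpha^*$ be the $X^*$-component of an element of $\partial_k\rho(x_\alpha,y_\alpha)$.*

(i) *Every weak-star cluster point of $(x_\alpha^*)$ belongs to $Q_k(\bar x)$.*

(ii) *If $D$ is compactly epi-Lipschitz at $g(\bar x)$ and $(R_k)$ holds at $\bar x$, then $\liminf\|x_\alpha^*\|>0$.*

PROOF. By (1.5), Theorem 1.1 and the convexity of $d_C$,

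$$x_\alpha^*=\sum_{i=0}^ks_{i,\alpha}a_{i,\alpha}^*+(1-s_\alpha)c_\alpha^*,\qquad s_{i,\alpha}\ge0,\quad s_\alpha=\sum_is_{i,\alpha}\le1,$$

where

$$z_{i,\alpha}^*\in\partial_Gd_D(g(x_\alpha)-y_\alpha),\qquad a_{i,\alpha}^*\in\partial_G(z_{i,\alpha}^*\circ g)(x_\alpha),\qquad c_\alpha^*\in\partial d_C(x_\alpha).$$

Because $\rho(x_\alpha,y_\alpha)>0$, we have $s_\alpha=0$ if $g(x_\alpha)-y_\alpha\in D$, and $s_\alpha=1$ if $x_\alpha\in C$.

All these nets are eventually bounded. Pass to a subnet along which they converge, and along which $s_\alpha$ is either always zero or always positive. Denote the limits by dropping $\alpha$. In the second case $(z_i^*)\in T_k(D;g(\bar x))$, so in both cases $(s_iz_i^*)\in N_k(D;g(\bar x))$. Moreover $c^*\in N(C;\bar x)$, and Lemma 3.2 gives $s_ia_i^*\in\partial_G(s_iz_i^*\circ g)(\bar x)$. This proves (i).

For (ii), suppose that $\|x_\alpha^*\|\to0$ along such a subnet. Then $(R_k)$ gives $s_iz_i^*=0$ for all $i$, so $s_\alpha\to0$ by Lemma 3.1. Hence $x_\alpha\notin C$ eventually, and $\|c_\alpha^*\|=1$. This forces $\|x_\alpha^*\|\to1$, a contradiction. ∎

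THEOREM 3.4. *Let $x_0\in S$. Suppose that $D$ is compactly epi-Lipschitz at $g(x_0)$ and that $(R_k)$ holds at $x_0$. Then there are $\kappa,r>0$ with the following property. Whenever $\dim K\le k$ and the mappings $\gamma:K\to x_0+r\mathbb B_X$ and $y:K\to r\mathbb B_Y$ are continuous, there is $\eta\in C(K,X)$ such that*

$$\eta(p)\in C,\qquad g(\eta(p))\in D+y(p)\qquad(p\in K),$$

$$\|\eta-\gamma\|\le\kappa\max_{p\in K}\rho(\gamma(p),y(p)).$$

*Moreover $\eta(p)=\gamma(p)$ wherever $\rho(\gamma(p),y(p))=0$.*

PROOF. Let $E=X\times\{0\}$. By Lemma 3.3(ii) there are $\mu,r_0>0$ such that $\|z^*\|_E>\mu$ whenever

$$z^*\in\partial_k\rho(x,y),\qquad\rho(x,y)>0,\qquad\|x-x_0\|\le2r_0,\qquad\|y\|\le r_0.$$

Choose $r\le r_0$ so that $\rho\le\mu r_0$ on $(x_0+r\mathbb B_X)\times r\mathbb B_Y$. If $\rho$ vanishes along $(\gamma,y)$, take $\eta=\gamma$. Otherwise apply Theorem 1.5 to $\rho$ and the mapping $(\gamma,y)$, with $a=0$ and $\sigma=\mu$. The conclusion holds with $\kappa=1/\mu$. ∎

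REMARK. When $K$ is a point, this is the metric regularity theorem of [17] (see [18, Theorem 1.2]) in our setting. When $\dim Y\le k$, we may take $K=r\mathbb B_Y$, $y(p)=p$ and $\gamma\equiv x_0$. We then obtain a solution which depends continuously on the right-hand side and passes through $x_0$. For continuous right inverses of Gâteaux differentiable mappings, see [10]. ∎

We now prove the multiplier rule.

THEOREM 3.5. *Let $f$ be locally Lipschitz, $\dim K\le k$, $K_0\subset K$ closed and $\gamma_0:K_0\to S$ continuous. Let $\Gamma$ be the set of continuous extensions $K\to S$ of $\gamma_0$. Suppose that $c:=\inf_\Gamma\Phi$ is finite and $c>\max f\circ\gamma_0$. Suppose also that, for some $\varepsilon_0>0$ and every $x\in S$ with $c\le f(x)\le c+\varepsilon_0$, the set $D$ is compactly epi-Lipschitz at $g(x)$ and $(R_k)$ holds at $x$.*

*Then there is a sequence $x_n\in S$ with*

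$$f(x_n)\to c,\qquad d\big(0,\partial_kf(x_n)+Q_k(x_n)\big)\to0.$$

*If every such sequence has a convergent subsequence, there are $\bar x\in S$ with $f(\bar x)=c$ and $(y_i^*)\in N_k(D;g(\bar x))$ such that*

$$0\in\partial_kf(\bar x)+\sum_{i=0}^k\partial_G(y_i^*\circ g)(\bar x)+N(C;\bar x).$$

PROOF. Fix $\varepsilon\in\,]0,\varepsilon_0]$ and put $\tau=\varepsilon/2$. Ekeland's principle gives $\gamma\in\Gamma$ with $m:=\Phi(\gamma)\le c+\varepsilon$ and

$$(3.2)\qquad \Phi(\eta)\ge m-\tfrac\tau2\|\eta-\gamma\|\qquad(\eta\in\Gamma).$$

Let $M=\{p:f(\gamma(p))=m\}$, and let $\ell$ be a Lipschitz constant of $f$ near $\gamma(K)$.

Put $\rho_0=\rho(\cdot,0)$. By Theorem 1.1, the elements of $\partial_k\rho_0(x)$ are $X^*$-components of elements of $\partial_k\rho(x,0)$. Lemma 3.3(ii) and compactness thus give a neighbourhood $V$ of $\gamma(M)$ and $\mu>0$ such that $d(0,\partial_k\rho_0(x))\ge\mu$ on $V\setminus S$. Choose $\Lambda>0$ with $\ell(\tau+\ell)\le\Lambda\mu\tau$.

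For small $t>0$ consider

$$G_t=\max(f-m+\tau t,\ \Lambda\rho_0).$$

The function $G_t\circ\gamma$ vanishes on $K_0$, and its maximum is $\tau t$. If the hypothesis of Theorem 1.5 held for $G_t$, with $E=X$, $a=0$ and $\sigma=\tau$, we would obtain $\eta\in\Gamma$ with $\|\eta-\gamma\|\le t$ and $\Phi(\eta)\le m-\tau t$. This contradicts (3.2). Hence there are $p_t\in K$ and $x_t\in X$ with

$$f(\gamma(p_t))>m-\tau t,\qquad\|x_t-\gamma(p_t)\|\le t,\qquad G_t(x_t)>0,$$

such that $\partial_kG_t(x_t)$ meets $\tau\mathbb B_{X^*}$. By (1.5),

$$\|\beta_t\xi_t+(1-\beta_t)\Lambda\zeta_t\|\le\tau,\qquad\xi_t\in\partial_kf(x_t),\quad\zeta_t\in\partial_k\rho_0(x_t),$$

where $\beta_t\in[0,1]$, and $\beta_t=1$ if $x_t\in S$.

For small $t$ we have $x_t\in V$. Consequently $s_t:=(1-\beta_t)\Lambda$ satisfies $s_t\le(\tau+\ell)/\mu$, and

$$\|\xi_t+s_t\zeta_t\|\le\tau+(1-\beta_t)\ell\le\varepsilon.$$

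Let $t\downarrow0$ along a subnet on which $x_t$, $s_t$, $\xi_t$ and $\zeta_t$ converge. The limit $x$ of $x_t$ lies in $\gamma(M)$, so $x\in S$ and $f(x)=m$. Since $\rho_0(x_t)>0$ whenever $s_t>0$, Lemma 3.3(i) shows that the limit of $s_t\zeta_t$ lies in $Q_k(x)$. Hence $d(0,\partial_kf(x)+Q_k(x))\le\varepsilon$, which proves the first assertion.

For the second, suppose that $x_n\to\bar x$, and write

$$\Big\|\xi_n+\sum_is_{i,n}a_{i,n}^*+\nu_n\Big\|\to0.$$

Here $\xi_n\in\partial_kf(x_n)$, $\nu_n\in N(C;x_n)$, $s_{i,n}\ge0$ and $a_{i,n}^*\in\partial_G(z_{i,n}^*\circ g)(x_n)$, with $(z_{i,n}^*)_i\in T_k(D;g(x_n))$. The sum is omitted when the multipliers are all zero. Put $s_n=\sum_is_{i,n}$.

If $s_n\to\infty$ along a subsequence, divide by $s_n$ and take weak-star cluster points. Lemma 3.2 gives

$$0\in\sum_i\partial_G(\lambda_iz_i^*\circ g)(\bar x)+N(C;\bar x),$$

with $\lambda_i\ge0$, $\sum\lambda_i=1$ and $(z_i^*)\in T_k(D;g(\bar x))$. This contradicts $(R_k)$ and Lemma 3.1. Thus $(s_n)$ is bounded, and so is $(\nu_n)$. Taking cluster points without dividing completes the proof. ∎

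Our last application concerns inversion. Clarke's theorem [6] assumes that every matrix in the generalized Jacobian of $g$ at $x_0$ is invertible. Equivalently, it assumes that $0\notin\partial_c(y^*\circ g)(x_0)$ for all $y^*\ne0$. It turns out that only pairs of subgradients need to be tested. For a characterization of invertibility by limits of difference quotients, see Kummer [19].

COROLLARY 3.6. *Let $g:\mathbb R^n\to\mathbb R^n$ be Lipschitz near $x_0$. Suppose that, for every $y^*\ne0$, no segment with end points in $\partial_G(y^*\circ g)(x_0)$ contains $0$. Then $g$ maps a neighbourhood of $x_0$ bijectively onto a neighbourhood of $y_0=g(x_0)$, with Lipschitz inverse.*

PROOF. We may assume that $g$ is globally Lipschitz. With the Euclidean norm, $C=\mathbb R^n$ and $D=\{y_0\}$, the hypothesis is (3.1) for $k=1$. Let $\kappa,r$ be given by Theorem 3.4. Taking for $K$ a point, we get

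$$(3.3)\qquad d(x,g^{-1}(y))\le\kappa\|g(x)-y\|\qquad(\|x-x_0\|\le r,\ \|y-y_0\|\le r).$$

Taking $K=[0,1]$ and for $\gamma$ a segment, we see that, for such $y$, any two points of $g^{-1}(y)\cap(x_0+r\mathbb B)$ are joined by a path in $g^{-1}(y)$.

By the area formula [12], $g^{-1}(y)$ is at most countable for almost every $y$. For almost every $y\in y_0+r\mathbb B$, the equation $g(x)=y$ therefore has at most one solution in $x_0+r\mathbb B$.

Let $U\subset x_0+r\mathbb B$ be an open ball about $x_0$ whose image lies in the interior of $y_0+r\mathbb B$. If two distinct points of $U$ had the same image $y$, then by (3.3) every value close to $y$ would have two preimages in $U$. This is impossible, so $g$ is one-to-one on $U$. By (3.3) again, $g|_U$ is open and its inverse is Lipschitz near $y_0$. ∎

EXAMPLE 3.7. The hypothesis of Corollary 3.6 is strictly weaker than Clarke's. Index the basis vectors of $\mathbb R^3$ modulo $3$, and put $E_i=e_ie_{i+1}^T$. Then

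$$\det(I+t_1E_1+t_2E_2+t_3E_3)=1+t_1t_2t_3.$$

Let $\mathcal A$ be the set of matrices within distance $\delta$ of some $I+tE_i$ with $|t|\le4$. Fix $\delta>0$ so small that all segments with end points in $\mathcal A$ consist of invertible matrices, and that every matrix within distance $\delta$ of $I-\frac43(E_1+E_2+E_3)$ has negative determinant.

With $a_n=2^{-n}e_1$ and $r_n=4^{-n-1}$, put

$$g(x)=x+\sum_{n\ge1}\big(\delta(r_n-\|x-a_n\|)-4|\langle x-a_n,e_{n+1}\rangle|\big)_+\,e_n.$$

The summands have disjoint supports. The mapping $g$ is Lipschitz, $g'(0)=I$, and its generalized Jacobian at each $x\ne0$ is contained in $\mathcal A$. Thus $\partial_G(y^*\circ g)(0)\subset y^*\mathcal A$, and Corollary 3.6 applies at $0$.

On the other hand, the generalized Jacobian at $0$ contains $I$ and, for each $i$, a matrix within distance $\delta$ of $I-4E_i$. Being convex, it contains a matrix of negative determinant, and hence a singular matrix. ∎
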